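# Explicit Conditions under Which the Spike Times of One Oscillator Determine a Whole Network of Noisy Phase Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the spike times of one oscillator can determine a whole network of noisy phase oscillators: its size, its directed graph and its equations of motion, up to relabeling and changes of the individual phase variables. We assume analytic pairwise coupling, independent noise with positive analytic phase sensitivity, and a positive mean frequency. Every oscillator must reach the observed one along links whose coupling function stays nonconstant when averaged over the receiver's cycle. The phase at which spikes are registered must avoid finitely many values. Uniqueness holds among all networks with this path property and among all networks of no greater size. Neither noise nor coupling need be weak, and the oscillators may be identical and synchronized. For analytic families of inequivalent networks of this kind, with parameters in a compact box, finitely many spike statistics suffice and the error decays as a power of the record length. An exactly invisible Kuramoto coupling shows that the condition on the links cannot be dropped.

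---

Heart cells, pacemaker neurons and circadian clock cells form networks of noisy oscillators [1,2]. A recording from such a network may consist only of the times at which one cell fires. The other cells are unseen, their number is unknown, and a stimulus may be undesirable. It is therefore natural to ask how much of the network can be read from one spontaneous spike train.

A first answer was given by Mori and Kori [3]. For identical, weakly noisy oscillators synchronized in phase, their method I extracts an effective coupling strength and an effective noise intensity from three period variances of one oscillator. Later methods recover more structure from richer data, such as the spike trains of all nodes of an unsynchronized network [4] or the time series of all nodes [5,6]. Unobserved nodes have been treated for linear consensus dynamics [7] and for nonlinear networks with a known graph and controlled inputs [8].

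For passage times themselves, the closest uniqueness theorem that we know is that of Bal and Chou [9]. It recovers the drift of a scalar diffusion from one exit-time distribution, provided that the noise is known and the drift is already known on half of the domain. One might expect hidden oscillators to make the problem hopeless.

In this paper, we show that one spike train determines the complete nonlinear model under two explicit conditions. Theorem I gives uniqueness without prior knowledge of the number of oscillators, the graph or the form of the coupling. Theorem II gives an estimator based on finitely many statistics of a finite record. The data contain a single time stamp per cycle, and no linear approximation is made.

We first define the statistics. Oscillator $0$ is observed, and oscillators $1,\dots,n$ are hidden. As in Ref. [3], the $k$th spike time $t^{(k)}$ is the first time at which $\theta_0$ reaches $2\pi k+\theta_{\rm cp}$, where $\theta_{\rm cp}$ is the checkpoint phase. For the periods $T_k=t^{(k)}-t^{(k-1)}$ in the steady state, put
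$$
M(\lambda_1,\dots,\lambda_m)=\mathbb E\big[e^{-\lambda_1T_1-\dots-\lambda_mT_m}\big],\qquad m\ge1,\quad \lambda_j\ge0. \tag{1}
$$
These statistics are time averages along one spike train (Appendix A).

By a *network* we mean a Stratonovich system
$$
d\theta_i=\Big[\omega_i+\sum_{j\ne i}J_{ij}(\theta_i,\theta_j)\Big]dt+\sqrt{D_i}\,Z_i(\theta_i)\circ dB_i,\qquad i=0,\dots,n. \tag{2}
$$
The $B_i$ are independent Brownian motions and $D_i>0$. The functions $J_{ij}$ and $Z_i>0$ are real analytic and $2\pi$-periodic. We always assume that oscillator $0$ has a positive mean frequency.

Spike times cannot reveal how a cycle is parametrized. We remove this freedom by the standard substitution $x_i=\sqrt{2/D_i}\int^{\theta_i}d\theta/Z_i(\theta)$, with $x_0=0$ at the checkpoint. It gives
$$
dx_i=b_i\,dt+\sqrt2\,dB_i,\qquad b_i=f_i(x_i)+\sum_{j\ne i}g_{ij}(x_i,x_j), \tag{3}
$$
where one cycle of $x_i$ has some length $\ell_i$. Two networks are *equivalent* if they have the same $n$ and $\ell_0$, and if their vector fields $b$ on $\mathbb R^{n+1}$ agree after the hidden coordinates are permuted, reflected and translated. Equivalent networks have the same statistics (1) and isomorphic directed graphs.

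We call the link $j\to i$ *active* if
$$
\bar J_{ij}(\theta')=\int_0^{2\pi}\frac{J_{ij}(\theta,\theta')}{Z_i(\theta)^2}\,d\theta \tag{4}
$$
is not constant. A network is *traceable* if $n\ge1$ and each hidden oscillator has a directed path of active links to oscillator $0$. All other links are arbitrary.

Write $x=x_0$, $y=(x_1,\dots,x_n)$ and $\ell=\ell_0$. The checkpoint is *regular* if
$$
y\mapsto(\partial_0b_j-\partial_jb_0)(0,y)\quad\text{is nonconstant for some }j\ge1. \tag{5}
$$
In a traceable network, all but finitely many checkpoints are regular. Indeed, take an active link $j\to0$. The integral of $\partial_j(\partial_0b_j-\partial_jb_0)$ over $0\le x\le\ell$ is $-\partial_j^2\int_0^\ell g_{0j}\,dx$, which is nonzero for some $y$. For this $y$, the integrand is a nonzero analytic function of $x$ and has finitely many zeros in a cycle.

Our approach is based on the statistics of short periods. Let $\tau$ be the time needed to reach $x=\ell$ from $(0,y)$, and set $P(\lambda)f(y)=\mathbb E_{(0,y)}[e^{-\lambda\tau}f(y(\tau))]$. If $\mu$ is the steady distribution of $y$ at a spike, the strong Markov property gives
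$$
M(\lambda_1,\dots,\lambda_m)=\mu\big(P(\lambda_1)\cdots P(\lambda_m)1\big). \tag{6}
$$
For smooth periodic $f$, we have the uniform asymptotic expansion
$$
e^{s\ell}P(s^2)f\sim\sum_{j\ge0}s^{-j}R_j(h_0f)\quad(s\to\infty),\qquad h_0(y)=\exp\Big(\frac12\int_0^\ell b_0(x,y)\,dx\Big), \tag{7}
$$
where $R_0=1$ and the $R_j$ are differential operators in $y$. Appendix A contains the derivation.

The factor $h_0$ has a simple meaning. When noise carries oscillator $0$ around its cycle before the others move, the likelihood of this event measures the functions $\bar J_{0j}$ at the hidden phases. The operator $R_1$ contains the Laplacian in the hidden phases. Its commutators allow us to repeat the measurement at each oscillator already found, and so to move upstream through the graph.

***Theorem I.*** *Let $\mathcal N$ be a traceable network observed at a regular checkpoint. Let $\mathcal N'$ be any network of the form (2), of any size and with any checkpoint, that has the same statistics (1). Then $\mathcal N'$ has at least as many oscillators as $\mathcal N$. If it has the same number, or if it is traceable, then it is equivalent to $\mathcal N$.*

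The proof is given in Appendices B and C. Although it uses rare events, an estimator need not search for them.

***Theorem II.*** *Fix $n$ and the checkpoint. Let the coefficients of Eq. (2) be jointly analytic in the phases and in a parameter $p$, for $p$ near a compact box $\Pi\subset\mathbb R^d$ with nonempty interior. Suppose that each $p\in\Pi$ gives a traceable network with a regular checkpoint, and that different points of $\Pi$ give inequivalent networks. Then there are a finite vector $\mathbf M$ of statistics (1) and constants $C>0$ and $0<\alpha\le1$ such that*
$$
|p-p'|\le C\,|\mathbf M(p)-\mathbf M(p')|^\alpha\qquad(p,p'\in\Pi). \tag{8}
$$
*Let $\hat p_N\in\Pi$ minimize the distance between $\mathbf M$ and its empirical value over $N$ spikes. Then $\mathbb E|\hat p_N-p|^2=O(N^{-\alpha})$ uniformly on $\Pi$. For almost every $p$, this error is $O(N^{-1})$.*

The proof is given in Appendix D.

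We illustrate the conditions with two kinds of coupling. First, consider gap-junction coupling $J_{ij}=\kappa_{ij}z(\theta)[v(\theta)-v(\theta')]$, with $\kappa_{ij}\ne0$ and $v$ nonconstant. The link is active exactly when $\int z/Z_i^2\,d\theta\ne0$. This holds for every nonzero response curve $z\ge0$. It also holds for all sufficiently close analytic approximations of the half-wave sine used in Ref. [3]. No distinctness assumption is needed, so identical oscillators with all-to-all coupling are covered.

In the linear theory of Ref. [3], all period variances depend on only three numbers. The two quantities inferred there are features of the synchronous orbit of the vector field $b$. The effective coupling strength is minus the logarithm of its transverse Floquet multiplier. The effective noise intensity is $\int b_0^{-2}dt$ over one period. Theorem I determines $b$ everywhere, including far from synchrony.

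Next, consider Kuramoto–Sakaguchi coupling $J_{ij}=\kappa_{ij}\sin(\theta'-\theta+\beta_{ij})$ with $\kappa_{ij}\ne0$. The link is active exactly when $Z_i^{-2}$ has a nonzero first harmonic. This is true for generic $Z_i$ and false for constant $Z_i$. In the latter case, uniqueness can fail. Appendix E exhibits a pair whose spike statistics equal those of an isolated oscillator at every coupling strength.

The results have the following limitations. (i) The proofs use analyticity, pairwise coupling and nonvanishing independent noise. (ii) We do not classify the identifiable networks that are not traceable, such as those with phase-difference coupling and constant $Z_i$. (iii) We do not know whether condition (5) is necessary. (iv) The statistics and constants in Theorem II are not explicit, so the theorem does not give the record length needed in a particular experiment.

In summary, under conditions (4) and (5) on the links and the checkpoint, one spontaneous spike train determines the full equations (3). Recording more oscillators or applying stimuli may reduce the observation time, but neither is needed for uniqueness.

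## Appendix A: Derivation of Eq. (7)

Let $L=\Delta+b\cdot\nabla$ be the generator of Eq. (3). The notation of this appendix is used throughout. Symbols introduced in the later appendices are local to them.

We first construct the steady state. The hidden phases at successive spikes form a Markov chain on the torus with kernel $P(0)$. By Girsanov's theorem, this kernel is absolutely continuous.

Without drift, the event $\{\tau\le1,\ y(\tau)\in S\}$ has probability at least $c_1|S|$, where $|S|$ is the normalized volume. Girsanov's theorem on $[0,1]$ and the Cauchy–Schwarz inequality give the lower bound $c_2|S|^2$ with drift. Applying this bound to $S$ or to its complement shows that $P(0)$ contracts total variation by a factor $1-c_2/4$.

Hence there is a unique invariant law $\mu$, it is absolutely continuous, and the chain mixes geometrically. The time averages corresponding to Eq. (1) converge almost surely from any initial state, with mean square error $O(1/N)$.

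Now put $A(x,y)=\frac12\int_0^xb_0(t,y)\,dt$. Then
$$
\mathcal L:=e^{A}Le^{-A}=\partial_x^2+\Delta_y+2w\cdot\nabla_y+c,\qquad w_j=\tfrac12b_j-\partial_jA, \tag{A1}
$$
with an analytic function $c$. Define differential operators $W_j(x)$ in $y$ by
$$
W_0=1,\qquad W_{j+1}(x)f=\frac12\int_x^\ell\big(\mathcal L(W_jf)\big)(t,\cdot)\,dt,\qquad R_j=W_j(0). \tag{A2}
$$
With bars denoting averages over $0\le x\le\ell$, we have in particular
$$
R_1=\tfrac\ell2\big(\Delta_y+2\bar w\cdot\nabla_y+\bar c\big). \tag{A3}
$$

The function $u_J=e^{s(x-\ell)-A}\sum_{j\le J}s^{-j}W_j(h_0f)$ equals $f$ at $x=\ell$. By Eq. (A2),
$$
(L-s^2)u_J=s^{-J}e^{s(x-\ell)-A}\,\mathcal L\big(W_J(h_0f)\big).
$$
The function $A$ and its derivatives grow at most linearly in $x$. On $x\le\ell$, the right-hand side is therefore bounded by $Cs^{-J}\psi$, where $\psi=e^{(s-C_0)(x-\ell)}$ and $C_0>\sup|b_0|$ is fixed. For large $s$, we have $(L-s^2)\psi\le-\psi$. Dynkin's formula for $u_J$ and for $\psi$ gives
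$$
|P(s^2)f(y)-u_J(0,y)|\le Cs^{-J}\,\mathbb E\int_0^\tau e^{-s^2t}\psi\,dt\le Cs^{-J}e^{-(s-C_0)\ell}.
$$
This proves Eq. (7).

Write $P_j=R_jh_0$, regarding functions as multiplication operators. Since $e^{s\ell}M(s^2)\to\mu(h_0)>0$, the statistics determine $\ell$. Expand Eq. (6) first in $\lambda_m$, then in $\lambda_{m-1}$, and so on. Two networks with the same statistics must then satisfy
$$
\ell=\ell',\qquad \mu(P_{j_1}\cdots P_{j_m}1)=\mu'(P'_{j_1}\cdots P'_{j_m}1)\quad\text{for all }m\text{ and }j_1,\dots,j_m. \tag{A4}
$$

## Appendix B: Reconstruction of the hidden phases

**Proposition.** *Let $\mathcal N$ be traceable, and suppose that Eq. (A4) holds. Then $n'\ge n$. Suppose further that $n'=n$ or that $\mathcal N'$ is traceable. After the hidden coordinates are permuted, reflected and translated, both drifts are defined on a common torus $\mathbb T$ in $y$, and there is an analytic function $\chi$ on $\mathbb T$ with*
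$$
h_0'=h_0,\qquad R_j'=e^{-\chi}R_je^{\chi}\quad(j\ge0). \tag{B1}
$$

Comparing two models through the algebra that generates their outputs is an idea from realization theory [10]. Our proof has three steps: (i) finding functions of the hidden phases that the data control, (ii) turning these functions into coordinates, and (iii) comparing the operators in those coordinates.

A symmetric network has no preferred labeling, so we carry several labelings at once. A *copy* of $\mathcal N$ or $\mathcal N'$ is that network with its hidden coordinates permuted, reflected and translated. Its sign is $\epsilon=+1$ for $\mathcal N$ and $\epsilon=-1$ for $\mathcal N'$. A *list of depth $m$* is a finite nonempty collection of copies $\alpha$ with the following data.

- In each copy, $y=(z,u)$. The *marked* coordinates $z=(z_1,\dots,z_m)$ range over $\mathbb R^m$. The unmarked coordinates $u$ range over their torus $U_\alpha$, which may be a point.
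- For each $i\le m$, the cycle lengths of $z_i$ in all copies have a common integer multiple $\Lambda_i$.
- Each $U_\alpha$ carries a nonzero, finite, positive, absolutely continuous measure $\rho_\alpha$.

Functions and operators on a list are families indexed by $\alpha$, and they act copy by copy. Define
$$
\nu(F)=\sum_\alpha\epsilon_\alpha\int F_\alpha(0,u)\,\rho_\alpha(du).
$$
A unital algebra of differential operators is *null* if $\nu(Q1)=0$ for all its elements $Q$. A list is *balanced* if the $P_j$ and the $z_i$ generate a null algebra. Since $\nu(1)=0$, a balanced list contains copies of both networks. By Eq. (A4), the two original networks with $\mu$ and $\mu'$ form a balanced list of depth $0$.

We use the following closure rule. If a null algebra contains real functions $F_1,\dots,F_r$, it stays null when smooth functions of $(F_1,\dots,F_r)$ are adjoined. Indeed, each $\nu(Q1)$ involves only finitely many derivatives along the compact set $\{z=0\}$. The new functions can be approximated there, together with these derivatives, by polynomials in $F_1,\dots,F_r$.

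*Step (i).* For $1\le i\le m$, put $h_i(y)=\exp\int_0^{\Lambda_i}\bar w_i(y+te_i)\,dt$.

**Lemma 1.** *For a balanced list, the algebra $\mathcal A$ generated by $h_0^{\pm1}$, the $R_j$, the $z_i$ and $h_1,\dots,h_m$ is null. It contains $X_i=\partial_{z_i}+\bar w_i$. If it contains functions $F$ and $G$, it also contains $\partial_{z_i}F$ and $\nabla_uF\cdot\nabla_uG$.*

*Proof.* We have $h_0=P_0$. By the closure rule, the algebra $\mathcal A_0$ generated by $h_0^{\pm1}$, the $R_j$ and the $z_i$ is null. Equation (A3) gives
$$
[R_1,z_i]=\ell X_i,\qquad [X_i,F]=\partial_{z_i}F,\qquad [[R_1,F],G]=\ell\,\nabla_yF\cdot\nabla_yG.
$$
These identities prove the last two assertions.

It remains to adjoin the $h_i$. The group generated by $X_i$ is
$$
(e^{tX_i}F)(y)=\exp\Big(\int_0^t\bar w_i(y+re_i)\,dr\Big)F(y+te_i).
$$
For $Q_0,\dots,Q_k\in\mathcal A_0$, the function $\nu(Q_0e^{t_1X_{i_1}}Q_1\cdots e^{t_kX_{i_k}}Q_k1)$ is real analytic on $\mathbb R^k$. All its Taylor coefficients at $0$ vanish, because $\mathcal A_0$ is null. Hence it vanishes identically.

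Let $\mathsf T_i$ be translation by $\Lambda_ie_i$, so that $h_i=e^{\Lambda_iX_i}\mathsf T_i^{-1}$. This translation fixes $1$, changes $z_i$ by a constant, and commutes with all the other generators and with the groups $e^{tX_j}$. In any word in the generators of $\mathcal A$ applied to $1$, we can therefore move the translations to the right and remove them. The result is a linear combination of the expressions just shown to vanish under $\nu$. ∎

The term $\partial_iA$ in Eq. (A1) integrates to zero over a period of $z_i$. Hence, for $0\le i\le m$, with $\Lambda_0=\ell$,
$$
\log h_i=\text{const}+\frac12\sum_{j\ge1,\ j\ne i}\int_0^{\Lambda_i}g_{ij}(t,y_j)\,dt. \tag{B2}
$$
The $j$th term is a positive multiple of $\bar J_{ij}$, up to the sign from a reflection. It is nonconstant exactly when $j\to i$ is active.

*Step (ii).* The next lemma marks further oscillators.

**Lemma 2.** *Suppose that some copy in a balanced list has an active link from an unmarked oscillator to an oscillator $i\in\{0,\dots,m\}$. Then a balanced list of greater depth exists.*

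*Proof.* Let $S_\alpha$ be the set of unmarked oscillators with an active link to $i$ in copy $\alpha$, and let $d=\max_\alpha|S_\alpha|\ge1$. By Eq. (B2), $\Phi_0=\log h_i$ is a function of $z$ plus $\sum_{j\in S_\alpha}v_j(u_j)$. Each $v_j$ is periodic, analytic and nonconstant, and so is $(v_j')^2$.

Put $\Phi_{r+1}=\nabla_u\Phi_0\cdot\nabla_u\Phi_r$. By the closure rule and the identities in Lemma 1, all these functions lie in a null algebra containing $\mathcal A$. For $r\ge1$, they depend only on the $u_j$ with $j\in S_\alpha$. In particular, $\Phi_1=\sum_jv_j'(u_j)^2$.

We claim that the differentials of the $\Phi_r$ with $r\ge1$ have rank $|S_\alpha|$ at some point. Number $S_\alpha$ as $1,2,\dots$, and let $\phi_j^t$ be the flow of $\dot u_j=v_j'(u_j)$. Choose $a_j$ with $v_j'(a_j)v_j''(a_j)\ne0$, and set $\gamma_j(t)=v_j'(\phi_j^ta_j)^2$. Then $\gamma_j'(0)\ne0$. Also $\gamma_j'(t)\to0$ as $t\to\pm\infty$, since the flow tends to critical points of $v_j$.

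Consider the point $u_j=\phi_j^{-jR}a_j$. Suppose that a vector $\sum_jc_jv_j'(u_j)\partial_j$ at this point annihilates every $\Phi_r$ with $r\ge1$. These functions are the $t$-derivatives of $\Phi_1\circ\phi^t$ at $t=0$. Analyticity therefore gives $\sum_jc_j\gamma_j'(t-jR)=0$ for all $t$. Take $t=kR$ for $k\in S_\alpha$. As $R\to\infty$, the matrix $\gamma_j'((k-j)R)$ tends to an invertible diagonal matrix. Thus $c=0$ for large $R$, which proves the claim.

We can now choose a vector $\Psi$ of $d$ linear combinations of the $\Phi_r$, $r\ge1$, whose Jacobian determinant is not identically zero in any copy with $|S_\alpha|=d$. Regard $\Psi$ in each copy as a map from the torus of $S_\alpha$ to $\mathbb R^d$. Let $\Sigma$ be the union of the critical values of these maps. It includes their whole images when $|S_\alpha|<d$. By Sard's theorem, $\Sigma$ is compact and has measure zero.

When $|S_\alpha|=d$, the critical set has measure zero by analyticity, and hence so does $\Psi^{-1}(\Sigma)$. There is consequently an open ball $O$, disjoint from $\Sigma$, whose preimage has positive mass for $\sum_\alpha\rho_\alpha$. Over $O$, the maps $\Psi$ are proper local diffeomorphisms. The preimage of $O$ thus consists of finitely many sheets $\beta$, each with an analytic inverse $\psi_\beta:O\to\mathbb R^d$.

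Let $\Theta$ be the vector with entries $\Phi_1$ and $\nabla_u\Psi_a\cdot\nabla_u\Psi_b$. Group the sheets according to the analytic function $\Theta\circ\psi_\beta$ on $O$. Functions from different groups agree only on a set of measure zero. The image of $\sum_\alpha\rho_\alpha$ in $O$ is absolutely continuous, so its support contains a point outside these sets.

Shrink $O$ around this point until the ranges of $\Theta$ on different groups have disjoint closures. Retain one group of positive mass. Some smooth function $\varphi(\Theta)$ equals $1$ on the retained sheets and $0$ on the others.

For two retained sheets, the map $\psi_{\beta'}\circ\psi_\beta^{-1}$ preserves the Euclidean metric, since the matrices $\nabla_u\Psi_a\cdot\nabla_u\Psi_b$ agree. It is therefore the restriction of a rigid motion. This motion carries one function $\Phi_1$ to the other, first locally and then on all of $\mathbb R^d$ by analyticity.

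Both functions $\Phi_1$ have diagonal Hessians. The diagonal entries are nonconstant functions of separate variables, so they are distinct at some point. The linear part of the motion must then be a signed permutation.

Make each retained sheet a separate copy, and apply these motions so that all $\psi_\beta$ become one map $\psi$. Call the resulting $d$ coordinates $z'$. The function $\Phi_1(z')$ is now the same in all these copies and is nonconstant in each $z_j'$. Its periods in $z_j'$ form a discrete group that contains all the cycle lengths of $z_j'$. Those lengths therefore have a common multiple.

Let $Q$ be a word in the $P_j$, $z$ and $z'$, and let $\eta\in C_c^\infty(O)$. Choose a smooth map $\tilde\psi$ on $\mathbb R^d$ that equals $\psi$ near the support of $\eta$. Form $\tilde Q$ by replacing $z'$ with $\tilde\psi(\Psi)$ in $Q$. The closure rule gives $\nu(\varphi(\Theta)\eta(\Psi)\tilde Q1)=0$. Differential operators are local, so $\tilde Q1=Q1$ wherever the prefactor is nonzero. Since $\eta$ is arbitrary,
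$$
\sum_\beta\epsilon_\beta\int(Q1)_\beta(0,z',u')\,\rho_\beta(z',u')\,du'=0\qquad\text{for almost every }z'\in\psi(O).
$$
Here $u'$ denotes the remaining unmarked coordinates, and $\rho_\beta$ is the inherited density.

There are only countably many words. We can thus choose $z'$ so that all these identities hold, all the slices $\rho_\beta(z',\cdot)$ have finite mass, and at least one has positive mass. Translate this point to $0$ and discard the slices of zero mass. The result is a balanced list of depth $m+d$. ∎

*Step (iii).* A balanced list contains a copy of $\mathcal N$, so its depth is at most $n$. Take a balanced list of maximal depth $m$. By Lemma 2, no active link leads from an unmarked oscillator to $\{0,\dots,m\}$. Traceable copies therefore have no unmarked oscillators. This gives $m=n$. A copy of $\mathcal N'$ is also present, so $n'\ge n$.

Under the further hypothesis of the proposition, no copy has unmarked oscillators. Then $\nu(F)=\sum_\alpha\epsilon_\alpha\rho_\alpha F_\alpha(0)$ with positive numbers $\rho_\alpha$.

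Let $\mathcal C$ be the algebra of functions in $\mathcal A$. Each map $F\mapsto F_\alpha(0)$ is a character of $\mathcal C$, and distinct characters are linearly independent. Since $\nu$ vanishes on $\mathcal C$, some copy of $\mathcal N$ and some copy of $\mathcal N'$ define the same character. The algebra $\mathcal C$ consists of analytic functions and is closed under differentiation. Each of its elements is therefore the same function on $\mathbb R^n$ in these two copies.

This applies to $h_0,\dots,h_n$ and to $[X_i,X_j]=\partial_i\bar w_j-\partial_j\bar w_i$. Hence $\bar w'-\bar w$ is closed and has zero periods on $\mathbb T=\prod_i\mathbb R/\Lambda_i\mathbb Z$. It equals $\nabla\chi$ for an analytic function $\chi$ on $\mathbb T$, and so $X_i'=e^{-\chi}X_ie^\chi$.

Finally, write $R_j=\sum_\gamma r_{j\gamma}X_1^{\gamma_1}\cdots X_n^{\gamma_n}$. The coefficients of highest order are constant multiples of iterated commutators of $R_j$ with the $z_i$, so they belong to $\mathcal C$. Subtracting those terms and repeating shows that every $r_{j\gamma}$ belongs to $\mathcal C$. These coefficients thus agree in the two copies, and Eq. (B1) follows. ∎

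## Appendix C: Reconstruction of the drift and proof of Theorem I

The operators $R_j$ describe only complete cycles. We must show that they determine the drift inside a cycle.

Use the coordinates of the proposition, and put $\hat{\mathcal L}=e^\chi\mathcal L'e^{-\chi}$. This operator has the form (A1), with coefficients $\hat w$ and $\hat c$. By Eq. (B1), its operators (A2) satisfy $\hat W_j=W_j$ at both $x=0$ and $x=\ell$. We shall prove that
$$
\hat{\mathcal L}=\mathcal L. \tag{C1}
$$

This implies Theorem I. Indeed, Eq. (C1) gives $L'=e^{-\Omega}Le^{\Omega}$ with $\Omega=\chi+A'-A$. The function $\Omega$ is periodic in $y$. It is periodic in $x$ because $A(x+\ell,y)=A(x,y)+\log h_0(y)$ and $h_0'=h_0$. From $L'1=0$ we obtain $Le^\Omega=0$. The strong maximum principle on the torus makes $\Omega$ constant, so $b'=b$.

The proof of Eq. (C1) has three steps: (i) constructing an intertwining operator, (ii) showing that its symbol has a polynomial structure, and (iii) using the regular checkpoint to show that it is trivial. All series are formal, and no convergence is needed. A subscript $q$ denotes the coefficient of $e^{iq\cdot y}$. Since $2\partial_xw_j=\partial_0b_j-\partial_jb_0$, condition (5) provides a frequency $q_*\ne0$ with
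$$
\eta:=\partial_xw_{q_*}(0)\ne0 .
$$

*Step (i).* We use the dressing method of soliton theory [11]. Consider formal pseudodifferential operators in $\partial_x$ whose coefficients are differential operators in $y$. Equation (A2) says that $W=\sum_jW_j\partial_x^{-j}$ satisfies $\mathcal LW=W\partial_x^2$. Therefore
$$
K=\hat WW^{-1}=1+\sum_{j\ge1}K_j\partial_x^{-j}
$$
satisfies $\hat{\mathcal L}K=K\mathcal L$.

All $K_j$ with $j\ge1$ vanish at $x=0$ and at $x=\ell$. Otherwise, the first one not to vanish at that end would survive in $(K-1)W=\hat W-W$.

Pass to symbols by replacing $\partial_x$ with $s$ and $\nabla_y$ with $\xi$, keeping derivatives on the right. Put
$$
\sigma=2w\cdot\xi+c,\qquad \delta\sigma=2\,\delta w\cdot\xi+\delta c,\qquad \mathcal D=2s\partial_x+\partial_x^2,
$$
where $\delta w=\hat w-w$ and $\delta c=\hat c-c$. The intertwining relation becomes
$$
(\mathcal D+2\xi\cdot\nabla_y)K=-\delta\sigma\,K+\sum_{|\gamma|\ge1}\frac1{\gamma!}\,\partial_{(s,\xi)}^\gamma K\;\partial_{(x,y)}^\gamma\sigma-\Delta_yK-2\hat w\cdot\nabla_yK. \tag{C2}
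$$
Together with $K|_{x=0}=1$, this determines the $K_j$ recursively and shows that $\deg_\xi K_j\le j$. Setting $\xi=sp$, we may write $K=\sum_{j\ge0}s^{-j}k_j(x,y,p)$, where each $k_j$ is a formal power series in $p$.

*Step (ii).* Let $\mathcal T=\partial_x+p\cdot\nabla_y$. The following lemma is an elementary instance of the finite-degree principle of tensor tomography [12].

**Lemma 3.** *Let $v$ be a formal power series in $p$ whose coefficients are smooth on $[0,\ell]\times\mathbb T$ and vanish at $x=0$ and $x=\ell$. If $\mathcal Tv$ is a polynomial of degree at most $d$ in $p$, then so is $v$. For $q\ne0$, the degree of $v_q$ is at most $d-1$.*

*Proof.* The homogeneous parts of $v_q$ satisfy $\partial_xv_q^{(r+1)}=-i(q\cdot p)v_q^{(r)}$ for $r\ge d$. For $q=0$, this gives $v_q^{(r+1)}=0$. For $q\cdot p\ne0$, it shows that every iterated integral of $v_q^{(d)}$ from $0$ vanishes at $\ell$. All moments of $v_q^{(d)}$ on $[0,\ell]$ are then zero. Thus $v_q^{(d)}=0$, and the higher parts vanish as well. ∎

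The terms of order $s$ in Eq. (C2) give $\mathcal T\log k_0=-p\cdot\delta w$. The series $\log k_0$ has no constant term and vanishes at both ends. Lemma 3 yields
$$
k_0=e^{-p\cdot G(x)},\qquad \delta w=G'(x),\qquad G(0)=0. \tag{C3}
$$
In particular, $\delta w$ does not depend on $y$.

Write $k_j=e^{-p\cdot G}Q_j$, with $Q_0=1$. The terms of order $s^{1-j}$ in Eq. (C2) express $\mathcal TQ_j$ as a finite sum of derivatives of $Q_0,\dots,Q_{j-1}$ with coefficients polynomial in $p$. By Lemma 3 and induction, every $Q_j$ is a polynomial in $p$.

For $j=1$, the equation is
$$
2\mathcal TQ_1=2(p\cdot G)(p\cdot\partial_xw)-2G\cdot\nabla_y(p\cdot w)-\delta c+(\text{terms independent of }y).
$$
By Lemma 3, $(Q_1)_{q_*}=v^{(0)}+v^{(1)}$, with parts of degrees $0$ and $1$. Comparing degrees $2$ and $1$ gives
$$
i(q_*\cdot p)\,v^{(1)}=(p\cdot G)(p\cdot\partial_xw_{q_*}),\qquad \partial_xv^{(1)}+i(q_*\cdot p)\,v^{(0)}=-i(q_*\cdot G)(p\cdot w_{q_*}).
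$$
At $x=0$, the second equation gives $\partial_xv^{(1)}=0$. Differentiating the first then gives $(p\cdot G'(0))(p\cdot\eta)=0$ for all $p$. Therefore $G'(0)=0$.

*Step (iii).* Take Taylor series at $x=0$, and give the monomial $x^as^{-j}\xi^\gamma$ the weight $a+j-2|\gamma|$. A superscript $[m]$ denotes the component of weight $m$. Since $G'(0)=0$, all weights in $\delta\sigma$ are at least $-1$.

The operator on the left of Eq. (C2) lowers weights by exactly $2$. Each operation on the right lowers them by at most $1$. The only ones that lower them by $1$ are multiplication by $-\delta\sigma^{[-1]}$ and the operator $2\,\xi\cdot\partial_xw(0,y)\,\partial_s$. The recursion for the $K_j$ therefore shows that all weights in $K-1$ are at least $1$.

Suppose that $\delta\sigma$ has a nonzero Taylor series. Let $f=\delta\sigma^{[m-2]}$ be its lowest nonzero component, so that $m\ge1$. The operator $\mathcal D+2\xi\cdot\nabla_y$ is injective on series that vanish at $x=0$, as one sees from the leading power of $s$ at fixed $\xi$. Hence $K-1$ has no component of weight below $m$, and
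$$
(\mathcal D+2\xi\cdot\nabla_y)K^{[m]}=-f, \tag{C4}
$$
$$
(\mathcal D+2\xi\cdot\nabla_y)K^{[m+1]}=-\delta\sigma^{[m-1]}-\delta\sigma^{[-1]}K^{[m]}+2\,\xi\cdot\partial_xw(0,y)\,\partial_sK^{[m]}. \tag{C5}
$$

Step (ii) imposes a solvability condition on these equations. Each $Q_j$ is a polynomial in $p$. Because $G=O(x^2)$, the terms of degree $r$ in $e^{-p\cdot G}$ have weight at least $r$. Thus, when a weight component of $K$ is expanded in $1/s$ at fixed $p$, each coefficient is a polynomial in $x$ and $p$.

Let $v$ be a Fourier coefficient, with $q\ne0$, of a weight component of $K-1$. Put $\vartheta=2iq\cdot\xi$. Suppose that $(\mathcal D+\vartheta)v=F$, where $F$ is a polynomial in $x$, $\xi$ and $1/s$. The finite sum $\sum_r(-\mathcal D)^rF/\vartheta^{r+1}$ solves the same equation.

At fixed $p$ with $q\cdot p\ne0$, the leading coefficient in $s$ of the difference of these two solutions is a polynomial in $x$ annihilated by $\partial_x+iq\cdot p$. It must be zero, so the two solutions coincide. Since $v|_{x=0}=0$, we obtain the identity of rational functions
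$$
\sum_{r\ge0}(-\vartheta)^{-r}\,(\mathcal D^rF)\big|_{x=0}=0. \tag{C6}
$$

Apply this first to Eq. (C4). By Eq. (C3), for $q\ne0$ the coefficient $f_q$ is a constant multiple of $x^{m-2}$, or zero if $m=1$. The terms of Eq. (C6) have different degrees in $\xi$, and $\mathcal D^{m-2}x^{m-2}\ne0$. Therefore $f_q=0$ and $K^{[m]}_q=0$.

Thus $f$ and $g=K^{[m]}$ are independent of $y$. They satisfy $\mathcal Dg=-f$ and $g|_{x=0}=0$, which gives
$$
\partial_xg=-\sum_{r\ge0}\frac{(-\partial_x)^rf}{(2s)^{r+1}}. \tag{C7}
$$
The sum is finite, because $f$ is a polynomial in $x$ and $\xi$.

Now apply Eq. (C6) to the frequency $q_*$ of Eq. (C5). Here $F=2(\eta\cdot\xi)\partial_sg-c_*x^{m-1}$ for some constant $c_*$. Since $f$ does not depend on $s$, we have
$$
\partial_sg|_{x=0}=0,\qquad \mathcal D\,\partial_sg=-2\partial_xg,\qquad \mathcal D^2\partial_sg=2\partial_xf.
$$
At fixed $\xi$, all contributions to Eq. (C6) are therefore polynomials in $s$, with the single exception of
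$$
4\vartheta^{-1}(\eta\cdot\xi)\,\partial_xg|_{x=0}.
$$
By Eq. (C7), this term contains only negative powers of $s$, so it must vanish. Since $\eta\ne0$, Eq. (C7) then shows that all $x$-derivatives of $f$ vanish at $0$. Hence $f=0$, a contradiction.

The Taylor series of $\delta\sigma$ at $x=0$ is therefore zero. Analyticity gives Eq. (C1), and Theorem I is proved. ∎

## Appendix D: Error estimates for finite records

We prove Theorem II by showing that (i) the statistics are analytic in $p$, (ii) finitely many of them separate the parameters, and (iii) their empirical values give the stated rates.

*Step (i).* Work in the coordinates $\theta$ near a fixed parameter $p_0\in\Pi$, and let $\bar\omega>0$ be the mean frequency at $p_0$. Solving a Poisson equation on the torus gives a periodic function $\phi$ with $L(\theta_0+\phi)=\bar\omega$. For small $\varepsilon>0$, the function $\psi=e^{-\varepsilon(\theta_0+\phi)}$ then satisfies $L\psi\le-\frac12\varepsilon\bar\omega\psi$.

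For $\lambda\ge0$ and $p$ near $p_0$, the operator $\psi^{-1}(L-\lambda)\psi$ has smooth periodic coefficients and a strictly negative zeroth-order coefficient. By the maximum principle and the Schauder estimates [13], its Dirichlet problem on the half cylinder $\theta_0\le\theta_{\rm cp}+2\pi$ defines an isomorphism from $C^{2,1/2}$ onto the corresponding space of Hölder data. This isomorphism, and hence its inverse, depends analytically on $p$.

The function $\psi$ is bounded away from zero on the half cylinder. The bounded solution defining $P(\lambda)f$, divided by $\psi$, is therefore the solution just obtained. It follows that $P(\lambda)$ is an analytic family of operators on $C^{2,1/2}$ of the hidden torus.

These operators are compact by interior regularity. The eigenvalue $1$ of $P(0)$ is algebraically simple by Appendix A. Its Riesz projection $f\mapsto\mu(f)1$ is thus analytic in $p$. By Eq. (6), every statistic is analytic near $\Pi$.

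*Step (ii).* By Theorem I, the functions $M(p)-M(p')$, taken over all statistics (1), vanish simultaneously in $\Pi\times\Pi$ only on the diagonal. The ring of germs of real-analytic functions along a compact box is Noetherian [14]. Finitely many of these functions therefore generate the same ideal, and the corresponding vector $\mathbf M$ is injective on $\Pi$.

The Łojasiewicz inequality [15] states that $|g|\le C|f|^\alpha$, for some $C,\alpha>0$, whenever $f$ and $g$ are continuous subanalytic functions on a compact subanalytic set and $g$ vanishes wherever $f$ does. Taking $f=|\mathbf M(p)-\mathbf M(p')|$ and $g=|p-p'|$ gives Eq. (8). Since $f$ is bounded, we may assume $\alpha\le1$.

*Step (iii).* The mixing bound of Appendix A is uniform on $\Pi$. The empirical vector $\hat{\mathbf M}$ therefore satisfies $\mathbb E|\hat{\mathbf M}-\mathbf M(p)|^2=O(1/N)$ uniformly. By the definition of $\hat p_N$,
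$$
|\mathbf M(\hat p_N)-\mathbf M(p)|\le2\,|\hat{\mathbf M}-\mathbf M(p)|.
$$
Equation (8) and Jensen's inequality give the rate $N^{-\alpha}$.

Since $\mathbf M$ is injective, the constant rank theorem shows that its derivative has rank $d$ at some interior point. By analyticity, it has rank $d$ almost everywhere. At such a point $p$, the derivative bound near $p$ and compactness away from $p$ give $|p'-p|\le C_p|\mathbf M(p')-\mathbf M(p)|$ for all $p'\in\Pi$. This gives the rate $N^{-1}$. ∎

## Appendix E: A coupling that is invisible in the spike times

The following example is a version on the circle of the Brownian output theorem of O'Connell and Yor [16]; see also Ref. [17] for general potentials. We include the short calculation.

Take two oscillators with equal positive frequencies, equal noise intensities and $Z_0=Z_1=1$. Let $J_{10}=0$ and $J_{01}=\Gamma(\theta_1-\theta_0)$, where $\Gamma$ is any nonzero analytic function with mean zero. In Eq. (3), we then have
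$$
b_0=v+2U'(y-x),\qquad b_1=v,
$$
with $v>0$ and $U$ periodic. Every checkpoint is regular, but the link $1\to0$ is not active. The difference $y-x$ has a steady density proportional to $e^{-U}$, so the mean speed of $x$ is $v$.

Let $\rho=e^{-U(y-x)}$, normalized so that $\int\rho\,dy=1$, and put $\bar u(x)=\int u\rho\,dy$. Using $\partial_x\rho=U'\rho=-\partial_y\rho$ and integrating by parts, we find
$$
\bar u'=\int(\partial_xu+\partial_yu)\,\rho\,dy,\qquad \bar u''=\int(\Delta u+2U'\partial_xu)\,\rho\,dy.
$$
Hence $\int(Lu)\rho\,dy=\bar u''+v\bar u'$.

If $u$ is a bounded solution of $Lu=\lambda u$ on $x\le\ell$, it follows that $\bar u(0)=e^{-r(\lambda)\ell}\bar u(\ell)$, where $r(\lambda)=(\sqrt{v^2+4\lambda}-v)/2$. Thus $\mu=\rho(0,y)\,dy$ and $\mu P(\lambda)=e^{-r(\lambda)\ell}\mu$. Equation (6) becomes
$$
M(\lambda_1,\dots,\lambda_m)=\prod_{j=1}^me^{-r(\lambda_j)\ell}.
$$
These are the statistics of an isolated oscillator, whatever $\Gamma$ is. Both conclusions of Theorem I therefore fail if paths of active links are replaced by paths of arbitrary links.
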